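\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[title]{appendix}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\title{Conditional Independence with Auxiliary Variables---A Characterization of Its Solution Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence statements are equations for an unknown joint law. We determine all their possible solution spaces when the unknowns are arbitrary real random variables and auxiliary variables may be marginalized out. A class of laws on $\R^n$ arises from finitely many statements if and only if it is effectively analytic and closed under coordinatewise relabeling and countable independent products. Here statements may express functional dependence. Statements about disjoint groups of variables impose exactly one more condition: closure under marginal randomizations, such as the Brockwell transform. For countably many statements, ``effectively analytic'' becomes ``analytic.'' We also show that every law with a computable distribution function is a marginal of a finite-dimensional law that is determined by its own conditional independence statements, up to relabeling and independent replication.
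\end{abstract}

\section{Introduction}

Many statistical models are specified by conditional independence alone. Such assumptions do not refer to the scale of the variables, which is why they can be tested after the marginals have been standardized. \citet{cai2022} standardize with the randomized transform of \citet{brockwell2007}. \citet{wang2024} extends their argument to a large family of mixed distributions by reading an independence statement as an integral equation for a stochastic kernel, and suggests that independence be studied through the solution space of that equation. We follow this suggestion for all systems of statements at once, and ask which classes of laws can be solution spaces.

Several partial answers are known. The Kac--Bernstein theorem and its descendants single out particular laws by independence, but presuppose an algebraic structure on the state space \citep{kagan1973,courtade2024}. If all variables have fixed finite state spaces, the solution space is semialgebraic \citep{geiger1999}. For finite state spaces of unrestricted size, conditional independence has no finite axiomatization \citep{studeny1992}, can force a group structure \citep{matus1999}, and has an undecidable implication problem \citep{li2022,kuhne2022}. With negations and alternating quantifiers it can express arithmetic and entropy \citep{li2021}. These works show that certain structures can be encoded. To our knowledge, none of them describes the solution spaces themselves for arbitrary real random variables.

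To state the question, let $X_1,X_2,\dots$ be unknown real random variables. A \emph{statement} has the form $X_A\ind X_B\mid X_C$, where the finite index sets $A,B,C$ may overlap. It is \emph{disjoint} if they do not overlap. It is \emph{basic} if it is either an unconditional independence $X_A\ind X_B$ with $A\cap B=\varnothing$, or a statement $X_j\ind X_j\mid X_C$ with $j\notin C$, which says that $X_j$ is a function of $X_C$. A \emph{system} is a finite or countable list of statements. Its \emph{solution space} on $\R^n$ is the set of laws of $(X_1,\dots,X_n)$ over all its solutions. The other unknowns are \emph{auxiliary}.

Two operations produce new solutions from old ones.
\begin{itemize}
\item[(i)] For a class $\cM$ of laws on $\R^n$, let $\cM^\otimes$ consist of the laws of all $X$ such that
\[
\sigma(X_i)=\sigma(W_i^r:r\in R),\qquad i=1,\dots,n,
\]
where $R$ is a countable set, possibly finite or empty, and the $W^r$ are independent with laws in $\cM$. When $R$ is a singleton, $X$ is a \emph{relabeling} of $W^r$. A class $\cC$ \emph{tensorizes} if $\cC^\otimes=\cC$.
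\item[(ii)] Call $X$ a \emph{splitting} of $W$ if $\sigma(W_i)\subseteq\sigma(X_i)\subseteq\sigma(W_i,U_i)$ for every $i$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $W$. The Brockwell transforms $X_i=(1-U_i)F_i(W_i-)+U_iF_i(W_i)$, with $F_i$ the distribution function of $W_i$, are the main example.
\end{itemize}

We prove that, apart from a definability condition, these operations are the only constraints. Every analytic class that tensorizes is a solution space, and finitely many statements suffice exactly when the class is effectively analytic. Disjoint statements suffice exactly when the class is also closed under splitting. The definability condition, recalled in Section~\ref{sec:prelim}, holds for the usual parametric families. For example, one finite system has the Student copulas as its solutions, up to operation (i), and another says exactly that $H(X_1)\le H(X_2)$. The auxiliary variables are unrestricted throughout, and need not be discrete or have a joint density.

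All probability spaces are standard, and $\sigma$-algebras are taken modulo null sets. Each $\sigma$-algebra is then generated by a real random variable, so we may regard the unknowns as $\sigma$-algebras. Mutual independence, and inclusions or equalities between finite joins, are finite lists of basic statements. We write $y\in\cG$ when $y$ is $\cG$-measurable, and ``constant'' means almost surely nonrandom. Finally, $\N=\{0,1,\dots\}$ and $\F$ is the field with two elements.

\subsection{Roadmap and Sketches of Proofs}

The characterization is Theorem~\ref{thm}. Corollary~\ref{cor:rigid} controls the auxiliary variables as well as the observed ones. Corollary~\ref{cor:single} gives two settings in which independent products drop out, and Corollary~\ref{cor:info} treats some measures of dependence. Necessity is elementary. Sufficiency has four steps.

\begin{enumerate}
\item[\textbf{Step 1.}] Statements arranged along the Fano plane force the unknowns to be uniform elements of a group $\F^I$ and their sums. This lets us speak about random elements of the group, modulo constants, and about its random endomorphisms. For finite-valued variables such group constructions go back to \citet{matus1999} and \citet{dougherty2006}. Our representation of endomorphisms adapts those of \citet{herrmann1995} and \citet{li2022}, which descend from von Neumann's coordinatization of lattices.
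\item[\textbf{Step 2.}] We make the group a compact Boolean ring. This selects canonical coordinates, so the unknowns become random subsets of a countable set $I$. They can be intersected, and pulled back along nonrandom maps of $I$.
\item[\textbf{Step 3.}] A sequence of fair bits can be recovered from its successive differences only if one term is known. This observation forces $I=R\times\N$, with no cycles or two-sided orbits. On each copy of $\N$, equations between maps can then express any effectively analytic condition, in the manner of \citet{robinson1967}.
\item[\textbf{Step 4.}] On each copy of $\N$ we require the maps to describe a sampling procedure for some law in the given class, and we apply it to the fair bits on that copy. The set $R$ remains free and accounts for the independent products.
\end{enumerate}

Steps 1 and 2 are contained in Lemmas~\ref{lma:tools} and~\ref{lma:reduction}. Steps 3 and 4 form the proof of the theorem.

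\section{Preliminary Lemmas}\label{sec:prelim}

The three lemmas of this section are proved in Appendices~\ref{app:1} to~\ref{app:3}. We first recall the definability notions.

A condition on functions $\N\to\N$ is \emph{arithmetical} if it is built from computable relations by quantifying over integers. A set $\mathcal P\subseteq(\N^\N)^p$ is \emph{effectively analytic}, or $\Sigma^1_1$, if it is defined by a formula $\exists\gamma\in\N^\N\ \psi(\alpha,\gamma)$ with $\psi$ arithmetical. We use three standard facts \citep{moschovakis2009}.
\begin{itemize}
\item[(D1)] If $\mathcal P$ is $\Sigma^1_1$, there is a primitive recursive $\varrho$ such that
\begin{equation}\label{eq:normal}
\alpha\in\mathcal P\iff\exists\gamma\ \forall k\ \ \varrho\bigl(\bar\alpha(k),\bar\gamma(k)\bigr)=0,
\end{equation}
where $\bar\alpha(k)$ is an integer coding the first $k$ values of $\alpha$.
\item[(D2)] The analytic sets are the sections $\{\alpha:(\alpha,\delta)\in\mathcal P\}$ of $\Sigma^1_1$ sets, with $\delta\in\N^\N$ arbitrary.
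\item[(D3)] A singleton $\{\alpha\}$ is $\Sigma^1_1$ if and only if $\alpha$ is \emph{hyperarithmetic}. In that case $\varrho$ can be chosen so that $\gamma$ in \eqref{eq:normal} is unique.
\end{itemize}

The \emph{code} of a law $\mu$ on $\R^n$ with distribution function $F_\mu$ is the indicator of $\{(q,p)\in\mathbb Q^n\times\mathbb Q:F_\mu(q)>p\}$. We view it as an element of $\N^\N$, using a fixed computable enumeration $q_0,q_1,\dots$ of $\mathbb Q$. Being a code is an arithmetical condition. A class of laws is $\Sigma^1_1$ if its set of codes is, and a law is hyperarithmetic if its code is. Coding is a Borel injection, so a class is analytic in the weak topology exactly when its set of codes is analytic.

In particular, $\mu$ is hyperarithmetic if $F_\mu(q)$ is computable from $q\in\mathbb Q^n$. A family $\{\mu_\theta\}$ is $\Sigma^1_1$ if $F_{\mu_\theta}(q)$ is computable from $(\theta,q)$ and the parameter set is arithmetical.

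\begin{lemma}\label{lma:closure}
\begin{enumerate}
\item Every solution space tensorizes and is analytic. It is $\Sigma^1_1$ if the system is finite. Splitting preserves every disjoint statement.
\item For each basic system $\Lambda$ there is a disjoint system $\Lambda^*$, finite if $\Lambda$ is, with three unknowns for each unknown of $\Lambda$. Its solutions are, in law, exactly the splittings of the families $(W_j,W_j,W_j)_j$ for which $W$ solves $\Lambda$.
\end{enumerate}
\end{lemma}

For a countable set $I$, let $G=\F^I$ with the product topology. A \emph{vector} is a random element of $G$. It is \emph{uniform} if its coordinates are independent fair bits. A \emph{form} is a finite sum of coordinate functions, that is, a continuous homomorphism $G\to\F$.

\begin{lemma}\label{lma:tools}
\begin{enumerate}
\item If $\cG\subseteq\cF$ and $\cH\ind\cF$, then
\begin{equation}\label{eq:mod}
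\cF\cap(\cG\vee\cH)=\cG.
\end{equation}
\item Let $u,u'$ be uniform vectors such that $\cH\vee\cH'$, $u$, $u'$ are independent. Suppose that the bits $s\in\cH\vee\sigma(u)$ and $s'\in\cH'\vee\sigma(u')$ satisfy $s+s'\in\cH\vee\cH'\vee\sigma(u+u')$. Then
\[
s=\lambda(u)+k,\qquad s'=\lambda(u')+k'
\]
for a random form $\lambda\in\cH\cap\cH'$ and bits $k\in\cH$, $k'\in\cH'$.
\item Let $\cU_E$, for $\varnothing\ne E\subseteq\{1,2,3\}$, be $\sigma$-algebras such that $\cU_1,\cU_2,\cU_3$ are independent and
\[
\cU_E\ind\cU_{E'},\qquad \cU_{E\triangle E'}\subseteq\cU_E\vee\cU_{E'}\qquad\text{whenever }E\ne E'.
\]
Then, for some countable $I$, there are independent uniform vectors $u_1,u_2,u_3$ with $\cU_E=\sigma\bigl(\sum_{i\in E}u_i\bigr)$ for all $E$.
\end{enumerate}
\end{lemma}

The proof of the theorem is written in a richer language. The unknowns of a \emph{Boolean system} are a countable set $I$, vectors in $\F^I$, $\sigma$-algebras, and nonrandom partial maps from $I$ to $I$. A distinguished vector $\beta$ must be uniform, and all vectors and $\sigma$-algebras must be $\sigma(\beta)$-measurable. The system is a finite or countable list of statements of the following kinds.
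\begin{itemize}
\item[(B1)] Basic statements about the $\sigma$-algebras, ``$\cA=\sigma(y)$,'' and ``$y$ is uniform.''
\item[(B2)] The coordinatewise equations $y+y'=y''$, $yy'=y''$ and $y=1$.
\item[(B3)] ``$z=y\circ f$,'' which means that $z_i=y_{f(i)}$ for $i$ in the domain of $f$, and that $z_i$ is constant for every other $i$.
\end{itemize}
Compound terms are abbreviations, obtained by naming their subterms. For a partial map $f$, let $N_fy$ be the vector that equals $y_{f(i)}$ on the domain of $f$ and $0$ elsewhere.

\begin{lemma}\label{lma:reduction}
For each Boolean system $\Lambda$ there is a basic system $\Lambda'$, finite if $\Lambda$ is, whose unknowns include the $\sigma$-algebras of $\Lambda$ and whose solutions are exactly the following.

Take a solution of $\Lambda$, together with twelve more uniform vectors that are independent of each other and of $\beta$. Keep the $\sigma$-algebras of $\Lambda$. Let each other unknown of $\Lambda'$ be generated by a prescribed finite list of these $\sigma$-algebras and of expressions in the vectors. The expressions use only coordinatewise sums and products and the operators $N_f$, and they do not depend on the solution.
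\end{lemma}

\section{Main Result and its Corollaries}

\begin{theorem}\label{thm}
Let $\cC$ be a class of laws on $\R^n$.
\begin{enumerate}
\item $\cC$ is the solution space of a finite system if and only if it is $\Sigma^1_1$ and tensorizes. The system can then be chosen basic.
\item $\cC$ is the solution space of a finite disjoint system if and only if it is $\Sigma^1_1$, tensorizes, and is closed under splitting.
\item For every $\Sigma^1_1$ class $\cM$, the class $\cM^\otimes$ is the solution space of a finite basic system.
\end{enumerate}
All three assertions remain true with ``countable'' in place of ``finite'' and ``analytic'' in place of ``$\Sigma^1_1$.''
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:closure}, it suffices to prove the third assertion. By Lemma~\ref{lma:reduction}, it suffices to find a Boolean system with unknowns $\cA_1,\dots,\cA_n$ such that the laws of all $X$ with $\sigma(X_i)=\cA_i$, over all solutions, form the class $\cM^\otimes$.

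\medskip\noindent\textbf{The index set.}
Introduce a partial map $S$ and a vector $\zeta$, and require that
\begin{equation}\label{eq:rays}
\beta\circ S\text{ is uniform},\quad \zeta\text{ is constant},\quad \zeta\circ S=0,\quad \beta\in\sigma(\zeta\beta,\ \beta+\beta\circ S).
\end{equation}
The first statement makes $S$ total and injective. Every connected component $E$ of the graph of $S$ contains a point where $\zeta=1$. Otherwise the measure-preserving change $\beta\mapsto\beta+\mathbb I_E$ would fix $\zeta\beta$ and $\beta+\beta\circ S$ but not $\beta$. By the third statement, a point where $\zeta=1$ is outside the range of $S$, so its component is a one-sided ray starting at that point. Thus we may write
\[
I=R\times\N,\qquad S(r,k)=(r,k+1),\qquad \zeta(r,k)=\mathbb I\{k=0\}.
\]
Conversely, these data satisfy \eqref{eq:rays} for every countable $R$.

Introduce $\xi$ with $\xi\circ S=\xi$ and $\zeta\xi=\zeta\beta$. Then $\xi(r,k)=\beta(r,0)$. For every map $f$ introduced below we require $\xi=\xi\circ f$. No coordinate of $\xi$ is constant, and coordinates on different rays are independent. This requirement therefore says exactly that $f$ is total and preserves each ray. In other words, $f$ is an arbitrary family $(f_r)_{r\in R}$ of functions $\N\to\N$.

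\medskip\noindent\textbf{Arithmetic on the rays.}
If $f$ and $g$ are compositions of such maps, the equation $\beta\circ f=\beta\circ g$ says that $f=g$. The equation
\[
(\zeta\circ h)(\beta\circ f+\beta\circ g)=0
\]
says that $f=g$ wherever $h=0$. Replacing its first factor by $1+\zeta\circ h$ says that $f=g$ wherever $h\ne0$. Define the zero map $O$ by $\zeta\circ O=1$. Introduce $K,L$ with $KO=LO=O$ and
\begin{align*}
KS&=SL, & LS&=O &&\text{wherever }K=0,\\
SKS&=K, & LS&=SL &&\text{wherever }K\ne0.
\end{align*}
By induction, on each ray $(K,L)$ is the enumeration $(0,0)$, $(1,0)$, $(0,1)$, $(2,0),\dots$ of $\N^2$. For any maps $f,g$, the equations $Kh=f$ and $Lh=g$ now define a unique map $h=\langle f,g\rangle$.

Represent functions of several integer variables by functions of one variable, through iterated brackets. Consider an identity in the variables $k_1,\dots,k_p$ between terms built from zero, successor and unknown functions. Substituting $K,KL,\dots,KL^{p-1}$ for the variables turns it into an equation between maps. The two are equivalent on each ray, because these $p$ maps jointly take every value in $\N^p$.

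Primitive recursive functions are determined by finitely many such identities, and so are $\bar\alpha$ and $\bar\gamma$ in terms of $\alpha$ and $\gamma$. Hence, by (D1), for each $\Sigma^1_1$ set $\mathcal P$ finitely many statements about a tuple of maps $\alpha$, and some auxiliary maps, express that
\begin{equation}\label{eq:member}
\alpha_r\in\mathcal P\qquad\text{for every }r\in R.
\end{equation}
On each ray, all the auxiliary maps are determined by $\alpha_r$ and the witness $\gamma_r$. If $\mathcal P$ is only analytic, we use (D2) and represent the parameter $\delta$ by a map $d$ subject to the countably many equations $dS^kO=S^{\delta(k)}O$.

\medskip\noindent\textbf{Samplers.}
Let $W$ have law $\mu$, and list the bits $\mathbb I\{W_i\le q_m\}$, for $i\le n$ and $m\in\N$, in a fixed computable order. Subdivide $(0,1)$ successively into intervals whose lengths are the probabilities of the outcomes of the first $1,2,\dots$ bits, always placing the value $0$ on the left. This gives functions
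\[
b^\mu_{i,m}:(0,1)\to\{0,1\},
\]
each with finitely many steps, whose joint law under Lebesgue measure is that of the bits.

Number the open dyadic intervals so that $D_0=(0,1)$ and $D_{2w+1},D_{2w+2}$ are the halves of $D_w$. For each $i$, there are infinitely many triples $(w,m,e)$ such that $b^\mu_{i,m}=e$ almost everywhere on $D_w$. List them in increasing order of their integer codes as $(g_i(k),h_i(k),e_i(k))$, $k\in\N$. Call $\alpha^\mu=(g_i,h_i,e_i)_{i\le n}$ the \emph{sampler} of $\mu$. The relation between the code of $\mu$ and $\alpha^\mu$ is arithmetical. Therefore
\[
\mathcal P=\{\alpha^\mu:\mu\in\cM\}
\]
is $\Sigma^1_1$, or analytic, when $\cM$ is. Introduce maps $\alpha=(g_i,h_i,e_i)_{i\le n}$ and impose \eqref{eq:member}. Each ray $r$ now carries the sampler of an arbitrary law $\mu_r\in\cM$.

\medskip\noindent\textbf{Sampling.}
The variables $\theta_r=\sum_k\beta(r,k)2^{-k-1}$ are independent and uniform on $(0,1)$. For $w\ge1$, the interval $D_w$ is the half of $D_{p(w)}$ on which binary digit number $\ell(w)$ equals $o(w)$, with digits numbered from $0$. The functions $p,\ell,o$, set to $0$ at $w=0$, are primitive recursive and so are available as maps. Introduce a vector $\chi$ with
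\[
\zeta\chi=\zeta,\qquad (1+\zeta)\bigl(\chi+(\chi\circ p)(\beta\circ\ell+\zeta\circ o)\bigr)=0.
\]
By induction on $w$, the only solution is $\chi(r,w)=\mathbb I\{\theta_r\in D_w\}$. Finally, for $i\le n$, introduce $x_i$ and $\cA_i$ with
\[
(\chi\circ g_i)\,(x_i\circ h_i+\zeta\circ e_i+1)=0,\qquad \cA_i=\sigma(x_i).
\]
The first equation says that $x_i(r,m)=e$ whenever $(w,m,e)$ is on the $i$th list of $\mu_r$ and $\theta_r\in D_w$. Almost every point lies in a dyadic interval on which a given step function is constant. So the only solution is
\[
x_i(r,m)=b^{\mu_r}_{i,m}(\theta_r).
\]
Put $W_i^r=\inf\{q_m:x_i(r,m)=1\}$. The $W^r$ are independent, $W^r$ has law $\mu_r$, and $\cA_i=\sigma(W^r_i:r\in R)$.

Thus every solution gives a law in $\cM^\otimes$. Conversely, for any countable $R$ and any laws $\mu_r\in\cM$, the values described above satisfy all the statements. Hence every law in $\cM^\otimes$ occurs.
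\end{proof}

The construction determines the auxiliary variables too. This gives a statement in which nothing is marginalized out.

\begin{corollary}\label{cor:rigid}
Let $\mu$ be a hyperarithmetic law on $\R^n$, for example one with a computable distribution function. There is a law $\nu$ on some $\R^N$, whose first $n$ coordinates have law $\mu$, with the following properties.
\begin{enumerate}
\item A law on $\R^N$ satisfies every statement that $\nu$ satisfies if and only if it belongs to $\{\nu\}^\otimes$.
\item A law on $\R^N$ satisfies every disjoint statement that $\nu$ satisfies if and only if it is a splitting of a member of $\{\nu\}^\otimes$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the construction with $\cM=\{\mu\}$, using (D3) to make $\gamma$ unique. Every map is then the same on all rays and in all solutions. The restriction of each vector to a ray is a fixed function of the restriction of $\beta$ to that ray.

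Let $\Lambda'$ be the finite basic system of Lemma~\ref{lma:reduction}. Sums, products and the operators $N_f$ act on each ray separately. So, in any solution of $\Lambda'$, every unknown is a join over $r\in R$ of $\sigma$-algebras obtained by one fixed rule from the restrictions of thirteen independent uniform vectors to ray $r$. These restrictions are independent and identically distributed in $r$.

Take the solution with one ray and choose a real generator for each unknown, using $W_i$ for $\cA_i$. If $\nu_0$ is their joint law, the laws of the solutions of $\Lambda'$ form exactly $\{\nu_0\}^\otimes$. Let $\nu$ be obtained by repeating the whole list of generators three times. Its statements include $\Lambda'$, the mutual functional dependence of the three copies, and the system $(\Lambda')^*$ of Lemma~\ref{lma:closure}. This proves both ``only if'' assertions. Both converses follow from the first part of that lemma.
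\end{proof}

Call a bivariate copula \emph{smooth} if it is not the independence copula and $x\mapsto P(X_2\in\cdot\mid X_1=x)$ has a version that is locally Lipschitz in total variation on $(0,1)$. Examples are the Gaussian copulas with $0<|\rho|<1$, the nonsingular Student copulas, and the Clayton and Frank copulas with positive parameter.

\begin{corollary}\label{cor:single}
Let $\cM$ be a $\Sigma^1_1$ class. There is a finite basic system with solution space $\cM^\otimes$, and with a distinguished auxiliary variable $X_0$, such that the following hold.
\begin{enumerate}
\item The solutions in which $X_0$ takes exactly two values give exactly the relabelings of members of $\cM$.
\item If $\cM$ consists of smooth copulas, then a smooth copula lies in the solution space if and only if it is a relabeling of a member of $\cM$.
\end{enumerate}
\end{corollary}

\begin{proof}
Add the statement $\sigma(X_0)=\sigma(\xi)$ to the construction. Then $X_0$ takes exactly two values if and only if $|R|=1$, which proves the first assertion.

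For the second, let the law of $X$ be a smooth copula in $\cM^\otimes$. Then $R\ne\varnothing$. Suppose that $R$ has two elements, called $1$ and $2$. For $r=1,2$, choose a bounded $\varphi_r$ such that
\[
\psi_r(x)=E\bigl(\varphi_r(W_2^r)\mid W_1^r=x\bigr)
\]
is not constant. Since $\psi_r$ is locally Lipschitz, its derivative is nonzero on a set of positive measure, so the law of $\psi_r(W_1^r)$ has a nonzero absolutely continuous part. By independence, the same holds in the plane for $\bigl(\psi_1(W_1^1),\psi_2(W_1^2)\bigr)$.

On the other hand, $\varphi_r(W^r_2)$ is a bounded function of $X_2$, and $\psi_r(W_1^r)$ is its conditional expectation given $X_1$. The pair is therefore a locally Lipschitz function of $X_1$ and lies in a planar null set. This contradiction shows that $|R|=1$. The converse is immediate.
\end{proof}

\begin{corollary}\label{cor:info}
\begin{enumerate}
\item For nonnegative rationals $a_A,b_A$, the class of laws on $\R^n$ satisfying $\sum_Aa_AH(X_A)\le\sum_Ab_AH(X_A)$ is the solution space of a finite basic system. Here Shannon entropy takes values in $[0,\infty]$, and $0\cdot\infty=0$.
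\item For rational $\rho\in[0,1]$, the class of bivariate laws with maximal correlation at most $\rho$ is the solution space of a finite disjoint system.
\item Let $\mu_\rho$ be the standard bivariate normal law with correlation $\rho\in(0,1)$. Then $\{\mu_\rho\}^\otimes$ is the solution space of a finite system if and only if the Dedekind cut of $\rho$ is hyperarithmetic.
\end{enumerate}
\end{corollary}

\begin{proof}
Entropy and maximal correlation are suprema over finite partitions with rational cut points, so they are arithmetical in the code. (Maximal correlation is $0$ if a variable is constant.) Under countable independent products, entropies add and maximal correlations combine by taking the supremum. The latter follows from \citet{witsenhausen1975} and martingale convergence. Splitting does not change maximal correlation, as one sees by conditioning on $W$. Theorem~\ref{thm} now gives the first two assertions.

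If $\rho$ is hyperarithmetic, so is $\mu_\rho$, and the theorem applies. Conversely, every member of $\{\mu_\rho\}^\otimes$ other than a point mass has maximal correlation $\rho$ \citep{gebelein1941}. If this class is $\Sigma^1_1$, the cut of $\rho$ is therefore a $\Sigma^1_1$ singleton, and (D3) applies.
\end{proof}

\begin{remark}
The law $\nu$ in Corollary~\ref{cor:rigid} is singular, and some of its coordinates are non-atomic. We make no claim about which classes arise when the auxiliary variables must be discrete or have a joint density. We have also not tried to minimize the number of unknowns.
\end{remark}

\begin{appendices}

\section{Proof of Lemma~\ref{lma:closure}}\label{app:1}

\begin{proof}
1. Take countably many independent solutions and join their $\sigma$-algebras index by index. Conditional expectations of finite products factor over the solutions, so every statement is preserved. Hence the solution space tensorizes.

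Let $\cG_k$ be generated by the events $\{X_j\le q_m\}$ with $j\in C$ and $m\le k$. By martingale convergence, $X_A\ind X_B\mid X_C$ holds if and only if
\[
E\bigl|P(D\cap D'\mid\cG_k)-P(D\mid\cG_k)P(D'\mid\cG_k)\bigr|\to0
\]
for all rational lower orthants $D$ of $X_A$ and $D'$ of $X_B$. This is an arithmetical condition on the code of the joint law. Quantifying over that code shows that a finite system has a $\Sigma^1_1$ solution space. For a countable system, the solutions form a Borel set of laws on $\R^\N$, and its image under marginalization is analytic.

Let $X$ be a splitting of $W$, and let $W_A\ind W_B\mid W_C$ be disjoint. Then $X_A\ind X_B\mid W_C$ and $X_{A\cup B}\ind X_C\mid W_C$. Since $W_C\in\sigma(X_C)$, it follows that $X_A\ind X_B\mid X_C$.

\medskip
2. The unknowns of $\Lambda^*$ are $X_j^1,X_j^2,X_j^3$. For each $j$ and $p\ne q$, require $X_j^p$ to be independent of every finite set of the remaining unknowns, given $X_j^q$. Replace each statement $X_A\ind X_B$ of $\Lambda$ by $X_A^1\ind X_B^1$, and each statement $X_j\in\sigma(X_C)$ by $X_j^1\ind X_j^2\mid X_C^1$. A solution of $\Lambda$ repeated three times satisfies these statements, and so do its splittings.

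Conversely, take a solution of $\Lambda^*$, and let $W_j$ generate $\bigcap_p\sigma(X_j^p)$. Any two copies are independent given the third, so this is also the intersection of any two of the three $\sigma$-algebras. For bounded $h\in\sigma(X_j^1)$, the conditional expectation of $h$ given all the other unknowns equals both $E(h\mid X_j^2)$ and $E(h\mid X_j^3)$. It is therefore a function of $W_j$. The same holds for the other copies.

Thus, given $W$, the $X_j^p$ are independent, and the law of $X_j^p$ depends only on $W_j$. Let $U_j^p$ be the Brockwell transform of $X_j^p$ under this conditional law, formed with new independent randomizers. The $U_j^p$ are uniform and independent of each other and of $W$, and $X_j^p$ is a function of $(W_j,U_j^p)$. So $X$ is a splitting of $(W_j,W_j,W_j)_j$.

The independence statements of $\Lambda$ pass from $X^1$ to $W$. The statement $X_j^1\ind X_j^2\mid X_C^1$ gives $W_j\in\sigma(X_C^1)\subseteq\sigma(W_C,U)$. Since $U\ind W$, we obtain $W_j\in\sigma(W_C)$.
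\end{proof}

\section{Proof of Lemma~\ref{lma:tools}}\label{app:2}

\begin{proof}
1. A bounded $h\in\cF\cap(\cG\vee\cH)$ satisfies $h=E(h\mid\cG\vee\cH)=E(h\mid\cG)$.

\medskip
2. For each nonrandom form $\lambda$, put
\[
c_\lambda=E\bigl((-1)^{s+\lambda(u)}\mid\cH\vee\cH'\bigr)\in\cH,
\]
and define $c'_\lambda\in\cH'$ in the same way from $s'$ and $u'$. Parseval's identity gives $\sum c_\lambda^2=\sum(c'_\lambda)^2=1$. The product $c_\lambda c'_{\lambda'}$ is a conditional Fourier coefficient of $(-1)^{s+s'}$, which is conditionally a function of $u+u'$. It therefore vanishes when $\lambda\ne\lambda'$. Almost surely, then, each of the two families has exactly one nonzero term, at the same $\lambda$, and that term is $\pm1$. This is the assertion.

\medskip
3. Let $x_i$ generate $\cU_i$, with values in a standard probability space $\Omega_i$. For $i<j$, conditioning on $\cU_{ij}$ leaves the laws of $x_i$ and $x_j$ unchanged and makes each a function of the other. Hence $x_j=\tau_{ij}(x_i)$ for a $\cU_{ij}$-measurable random isomorphism $\tau_{ij}:\Omega_i\to\Omega_j$. Isomorphisms are taken modulo null sets and carry the weak topology, which is Polish.

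The algebras $\cU_1,\cU_2,\cU_{23}$ are independent, and hence so are $\cU_1,\cU_{12},\cU_{23}$. Since $\cU_{13}\subseteq\cU_{12}\vee\cU_{23}$, the variable $x_1$ is independent of the three isomorphisms jointly. Consequently $\tau_{13}=\tau_{23}\tau_{12}$ almost surely.

Let $\nu_{ij}$ be the law of $\tau_{ij}$. Identify the three spaces so that the identity lies in the supports of $\nu_{12}$ and $\nu_{23}$. Pairwise independence of the $\tau_{ij}$ and continuity give
\[
g\nu_{12}=\nu_{13}\quad(g\in\operatorname{supp}\nu_{23}),\qquad \nu_{23}g=\nu_{13}\quad(g\in\operatorname{supp}\nu_{12}).
\]
So the three laws equal one law $\nu$, which is carried by the closed group $\Gamma=\{g:g\nu=\nu\}$. Choose a compact $C\subseteq\Gamma$ with $\nu(C)>1/2$. Every translate $gC$ with $g\in\Gamma$ meets $C$, so $\Gamma=CC^{-1}$ is compact, and $\nu$ is its Haar measure.

Since $x_1\ind x_2$, the action of $\Gamma$ is ergodic. By the point realization theorem of \citet{mackey1962}, an ergodic measure-preserving action of a compact metrizable group is isomorphic to its action on a coset space $\Gamma/\Gamma_0$. Given $(x_1,x_2)$, the element $\tau_{12}$ is uniform on a coset of a conjugate of $\Gamma_0$. It is also a function of $(x_1,x_2)$, so $\Gamma_0$ is trivial. We may thus take the $x_i$ to be Haar distributed in $\Gamma$, with $\tau_{ij}=x_jx_i^{-1}$. From $\sigma(\tau_{ij})\subseteq\cU_{ij}\subseteq\sigma(\tau_{ij},x_i)$ and \eqref{eq:mod}, we get $\cU_{ij}=\sigma(\tau_{ij})$.

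Let $z=z(x_1,x_2,x_3)$ generate $\cU_{123}$. Since $z\in\cU_{12}\vee\cU_3$, right multiplication by $(g,g,1)$ fixes $z$ almost everywhere, for each $g\in\Gamma$. So do $(g,1,g)$ and $(1,g^{-1},g^{-1})$, and hence so does their product $(g^2,1,1)$. But $x_1$ is a function of $(z,x_2,x_3)$, so $g^2=1$. Therefore $\Gamma$ is abelian and its dual is a countable vector space over $\F$. This gives $\Gamma\cong\F^I$.

Write $u_i=x_i$ and use additive notation. The invariance just shown gives $z\in\sigma(u_1+u_2+u_3)$. Also $u_1+u_2+u_3\in\sigma(z,u_2,u_3)$. By \eqref{eq:mod}, $\cU_{123}=\sigma(u_1+u_2+u_3)$.
\end{proof}

\section{Proof of Lemma~\ref{lma:reduction}}\label{app:3}

\begin{proof}
We pass through two intermediate languages.

The unknowns of an \emph{additive system} are a group $G=\F^I$, vectors and $\sigma$-algebras. Its statements are (B1) and ``$y+y'+y''$ is constant.'' By naming subterms, we may use the $\sigma$-algebra generated by any sum of vectors.

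A \emph{linear system} also has unknown \emph{matrices}. These are random continuous endomorphisms of $G$, that is, random $I\times I$ arrays with finitely many nonzero entries in each row. Its additional statements are the equations $T_3=T_1+T_2$, $T_3=T_2T_1$, $T=\mathrm{Id}$, and
\begin{equation}\label{eq:lin}
T\in\cG\quad\text{and}\quad z+Ty\in\cG.
\end{equation}
We abbreviate \eqref{eq:lin} as ``$T,\ z+Ty\in\cG$.'' Taking $y$ and $z$ constant gives the statement $T\in\cG$.

Statements in these two languages are unaffected by adding constants to vectors, or by applying a topological isomorphism of $G$. We describe their solutions up to these changes.

At each stage there is an unknown $\cF$ with respect to which all the unknowns are measurable. Initially $\cF=\sigma(\beta)$. To add \emph{fresh} vectors means to require that they be uniform and independent of each other and of $\cF$, and that the old unknowns be $\cF$-measurable. In the next stage, the join of $\cF$ and the fresh vectors takes over the role of $\cF$. Each stage adds a fixed finite list of statements, plus finitely many for each old unknown and each old statement.

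\medskip\noindent\textbf{Step 1. From Boolean to linear systems.}
For each partial map $f$, first add a vector $z_f$ with $z_f=\beta\circ f$. It equals $N_f\beta$ up to a constant.

Add fresh $a,b$, vectors $w,w'$ and matrices $P,Q$. Write $c=a+b$, and require
\begin{equation}\label{eq:ring}
\begin{gathered}
P,\ w+Pb\in\sigma(a),\qquad Q,\ w+Qa\in\sigma(b),\\
P,\ w'+Pc\in\sigma(a),\qquad P+Q,\ w'+(P+Q)a\in\sigma(c),\\
PQ=QP,\qquad w+w'+a\text{ is constant}.
\end{gathered}
\end{equation}
Let $M_x$ be the diagonal matrix with diagonal $x$. Then $P=M_a$, $Q=M_b$, $w=ab$, $w'=ac$ is a solution. We show that it is the only one.

Lemma~\ref{lma:tools}(2), applied to each entry, gives
\[
P=\phi(a)+P_0,\qquad Q=\phi(b)+Q_0,
\]
where the entries of $\phi$ are nonrandom forms and $P_0,Q_0$ are constant. If a row of $\phi$ had infinitely many nonzero forms, Fatou's lemma would give that row of $P$ infinitely many nonzero entries with probability at least $1/2$. So $\phi$, $P_0$ and $Q_0$ have finitely many nonzero entries in each row. In particular $x*y=\phi(x)y$ is continuous and additive in each variable.

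By the first line of \eqref{eq:ring}, $a*b+b*a$ is a function of $a$ plus a function of $b$. Taking a difference in each variable and using continuity shows that $*$ is commutative. The first two lines then give, up to constants,
\[
w=a*b+P_0b+Q_0a,\qquad w'=a*c+P_0c+(P_0+Q_0)a.
\]
Their sum is $a*a$. By the last statement in \eqref{eq:ring}, the continuous function $x*x+x$ is constant, so $x*x=x$ for all $x$.

By continuity, $\phi(x)+P_0$ commutes with $\phi(y)+Q_0$ for all $x,y$. Hence the matrices $\phi(x)$ commute with each other and with $P_0$ and $Q_0$. The identity $x*(y*z)=y*(x*z)$, together with commutativity, gives associativity. Thus $G$ is a compact Boolean ring.

Each open subgroup $V$ contains the open ideal $\{x:x*G\subseteq V\}$, and the quotient by this ideal is a finite Boolean ring, hence a power of $\F$. So the nonzero multiplicative forms separate points, and therefore span the dual of $G$. They are linearly independent by Dedekind's lemma. Take them as the new coordinates, and let $I$ index them from now on. Then $\phi(x)=M_x$. The matrices $P_0,Q_0$ commute with all diagonal matrices, so they are diagonal. After adding constants to the vectors, we obtain the stated solution.

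Now attach to each old vector $y$ a matrix $T_y\in\cF$, and require
\[
T_yP=PT_y,\qquad T_y+P\in\sigma(y+a).
\]
Since $a\ind\cF$, the first statement says that $T_y=M_{\tilde y}$ for some vector $\tilde y\in\cF$. The second says that $\tilde y+y\in\sigma(y+a)$. As $y+a\ind\cF$, this means that $\tilde y+y$ is constant. We take $\tilde y$ as the value of $y$ in the Boolean system. Statements (B1) are kept, and equations (B2) become the corresponding equations between the matrices $T_y$.

Replace each partial map $f$ by a constant matrix $N$, and each statement $z=y\circ f$ by
\[
NT_y=T_zN,\qquad z+Ny\text{ is constant}.
\]
The first equation says that $\tilde z_i=\tilde y_j$ whenever $N_{ij}=1$. For the statement $z_f=\beta\circ f$, this forces each row of $N$ to have at most one nonzero entry. So $N=N_f$ for a unique partial map $f$, and the two displayed statements are then equivalent to (B3).

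\medskip\noindent\textbf{Step 2. Removing matrix equations.}
We use the following immediate fact. If $v$ is uniform and independent of $\cH$, and $T\in\cH$, then
\begin{equation}\label{eq:zero}
Tv\in\cH\iff T=0.
\end{equation}
Add fresh $v_1,v_2,v_3$. For each matrix $T$ and each $i<j$, add an unknown $\cH=\cH_T^{ij}$ with
\[
\cF\subseteq\cH\subseteq\cF\vee\sigma(v_i,v_j),\qquad \cH\ind v_i,\qquad T,\ v_j+Tv_i\in\cH.
\]
By \eqref{eq:mod}, the only solution is $\cH_T^{ij}=\cF\vee\sigma(v_j+Tv_i)$. Replace the equations $T_3=T_1+T_2$, $T_3=T_2T_1$ and $T=\mathrm{Id}$, respectively, by
\begin{align*}
T_3,\ (v_2+v_3)+T_3v_1&\in\cH_{T_1}^{12}\vee\cH_{T_2}^{13},\\
T_3,\ v_3+T_3v_1&\in\cH_{T_1}^{12}\vee\cH_{T_2}^{23},\\
T,\ v_1+Tv_1&\in\cF.
\end{align*}
Each replacement holds when the equation does. Each right side contains $\cF$ and is independent of $v_1$, so the converse follows from \eqref{eq:zero}. Matrices now occur only in statements of the form \eqref{eq:lin}.

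\medskip\noindent\textbf{Step 3. From linear to additive systems.}
Add fresh $u,u',t,t'$. For $\cG\subseteq\cF$, call a pair $(\cH,\cH')$ a \emph{graph over $\cG$} if
\begin{gather*}
\cG\subseteq\cH,\qquad \cH\ind u,\qquad \cH\vee\sigma(u)=\cG\vee\sigma(u,t),\\
\cG\subseteq\cH',\qquad \cH'\ind u',\qquad \cH'\vee\sigma(u')=\cG\vee\sigma(u',t'),\\
t+t'\in\cH\vee\cH'\vee\sigma(u+u').
\end{gather*}
We claim that the graphs over $\cG$ are exactly the pairs
\begin{equation}\label{eq:graph}
\cH=\cG\vee\sigma(t+Tu),\qquad \cH'=\cG\vee\sigma(t'+Tu'),\qquad T\in\cG.
\end{equation}
These pairs are clearly graphs. In any graph, $\cH\vee\sigma(u)$ and $\cH'\vee\sigma(u')$ are independent given $\cG$. It follows that $\cH\cap\cH'=\cG$ and that $\cH\vee\cH'$, $u$, $u'$ are independent. Applying Lemma~\ref{lma:tools}(2) to each coordinate of $t$ and $t'$ gives a matrix $T\in\cG$ with $t+Tu\in\cH$ and $t'+Tu'\in\cH'$. Then \eqref{eq:mod} gives \eqref{eq:graph}, and $T$ is unique by \eqref{eq:zero}.

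Replace each unknown matrix $T$ by a graph $(\cH_T,\cH_T')$ over $\cF$. Replace each statement \eqref{eq:lin} by a new graph $(\cH,\cH')$ over $\cG$, subject to
\[
\cH\subseteq\cH_T,\qquad t+z\in\cH\vee\sigma(u+y).
\]
By \eqref{eq:zero}, the inclusion says that the two graphs have the same matrix, which is possible exactly when $T\in\cG$. In that case, since
\[
t+z=(t+Tu)+T(u+y)+(z+Ty),
\]
the other statement says that $z+Ty\in\cG\vee\sigma(t+Tu,u+y)$. The pair $(t+Tu,u+y)$ is independent of $\cF$. By \eqref{eq:mod}, the statement is therefore equivalent to $z+Ty\in\cG$.

\medskip\noindent\textbf{Step 4. From additive to basic systems.}
Keep the $\sigma$-algebras and their basic statements, including their inclusion in $\cF$. Add seven unknowns $\cU_E$ as in Lemma~\ref{lma:tools}(3), jointly independent of $\cF$. They supply the group $G$ and fresh vectors $u_1,u_2,u_3$. Replace each vector $y$ by $\sigma$-algebras $\cY_1,\cY_2,\cY_3$ with
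\[
\cY_i\ind\cF,\qquad \cY_i\vee\cF=\cU_i\vee\cF,\qquad \cU_{ij}\subseteq\cY_i\vee\cY_j\quad(i<j).
\]
For every vector $y\in\cF$, the choice $\cY_i=\sigma(u_i+y)$ is a solution.

Conversely, in any solution $\cF,\cY_1,\cY_2,\cY_3$ are independent. Let $\omega,\eta_1,\eta_2,\eta_3$ generate them, and write $u_i=f_i(\omega,\eta_i)$. The sum $f_i(\omega,\eta_i)+f_j(\omega,\eta_j)$ is almost surely a function of $(\eta_i,\eta_j)$ alone. By Fubini's theorem, there is a fixed $\omega_0$ for which
\[
y\coloneqq u_i+f_i(\omega_0,\eta_i)
\]
is almost surely the same for all three values of $i$. It is measurable with respect to both $\cF\vee\cY_1$ and $\cF\vee\cY_2$, so $y\in\cF$ by \eqref{eq:mod}. Moreover $\sigma(u_i+y)\subseteq\cY_i\subseteq\sigma(u_i+y)\vee\cF$, and \eqref{eq:mod} gives $\cY_i=\sigma(u_i+y)$.

The statements about vectors now translate as follows:
\begin{align*}
\cA=\sigma(y)&\iff\cA\vee\cU_1=\cY_1\vee\cU_1,\\
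y\text{ is uniform}&\iff\cY_1\ind\cU_1,\\
y+y'+y''\text{ is constant}&\iff\cU_{123}\subseteq\cY_1\vee\cY_2'\vee\cY_3''.
\end{align*}
The first equivalence follows from \eqref{eq:mod}. The second holds because $u_1+y\ind u_1$ exactly when the law of $y$ is translation invariant. In the third, the right side says that $y+y'+y''$ is a function of $(u_1+y,u_2+y',u_3+y'')$, and this triple is independent of $\cF$.

\medskip
The result is a basic system $\Lambda'$. The four steps used $2+3+4+3=12$ fresh vectors. At each step, the new statements hold exactly when the old ones hold and the new unknowns take the values described there. All the matrices are sums and products of matrices $M_y$ and $N_f$. Composing these descriptions proves the lemma.
\end{proof}

\end{appendices}

\end{document}
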